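\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Pooling and Efficiency in Two-Bidder On-Chain Auctions with Deposits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the second-price auction with public deposits of Schlegel and Mamageishvili. Two bidders with independent valuations in $[0,1]$ move in sequence, and each unit deposited costs $c$. The main result of those authors asserts that an equilibrium that is essentially separating conditional on entry exists if the common distribution is unimodal with mean at least $c$. We show that this is false. For smooth distributions with full support that meet these hypotheses, separation is possible only in the vacuous case where none of the types to be separated enters.

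We replace the assertion by an existence theorem that needs neither unimodality nor a bound on $c$. For every $c>0$ and all atomless, possibly different, distributions with full support, there is a monotone Perfect Bayesian Equilibrium in pure strategies. Its welfare loss is at most $c(1+E[w])$, where $w$ is the second bidder's valuation. For fixed distributions and $c\to0$, no monotone equilibrium improves on this to first order. With uncapped deposits, we also find all limiting losses of monotone equilibria. For uniform valuations they form the interval $[0,2/27]$.
\end{abstract}

\section{Introduction}
A smart contract that runs a sealed-bid auction usually asks each bidder to lock up funds covering his bid. The bid stays hidden, but the amount locked up is public, and locking it up is costly. An early bidder may therefore deposit more than he bids in order to discourage a later one. Schlegel and Mamageishvili~\cite{SM} document such over-depositing in domain name auctions and propose a signalling model of it. Their Proposition~1 states that, for a unimodal distribution with mean at least the marginal deposit cost $c$, there is a maximally efficient equilibrium in which the deposit reveals the valuation of every entering type below $1/(1+c)$, and high types over-deposit.

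There is an obstacle to any equilibrium of this kind. Suppose a large deposit convinces the second bidder that he faces the bid $x$. Since his own deposit is costly, he bids either exactly $x$ or nothing. A first bidder with a valuation above $x$ can make the same deposit and use the spare collateral to bid more than $x$. He then wins for sure. The payoff formula of~\cite{SM} omits this possibility, and the proposition is false, already for the uniform distribution. This reopens the question of whether the game has an equilibrium and how efficient it can be.

We answer it in the same model and for the same solution concept. For two bidders whose distributions are atomless with support $[0,1]$, our findings are these.
\begin{enumerate}
\item Under the hypotheses of~\cite{SM}, separation is impossible as soon as some type below $1/(1+c)$ enters.
\item Without unimodality, smoothness, symmetry or a restriction on $c$, there is a pure equilibrium with a nondecreasing deposit function. Types who over-deposit are pooled on finitely many levels. Misallocation and deposit costs together amount to at most $c(1+E[w])\le 2c$, where $w$ is the second bidder's valuation. This is our main result.
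\item As $c\to0$ with the distributions fixed, the constant $1+E[w]$ is optimal among monotone equilibria. If deposits are uncapped, other monotone equilibria waste a non-vanishing amount, and we determine exactly which amounts occur.
\end{enumerate}
So two economic messages of~\cite{SM} survive: over-depositing is an equilibrium phenomenon, and a small deposit cost can do substantial damage. But over-depositing comes with pooling, and the damage depends on which equilibrium is played.

\subsection{Literature}
The closest work is~\cite{SM}. Besides the proposition discussed above, it gives a pooling equilibrium with two deposit levels for the quadratic distribution, worked out for $c=0.22$. Our objection does not concern that example. We know of no later correction or general existence result for this game.

That strong bidders may gain by appearing weak is the ``sandbagging'' studied by H\"orner and Sahuguet~\cite{HS} in a model of jump bidding. Che and Klumpp~\cite{CK} study deterrence with a fixed entry cost. For non-binding indicative bids, Ye~\cite{Ye} shows that symmetric increasing equilibria fail to exist, and Quint and Hendricks~\cite{QH} construct equilibria with finitely many pools. Such interval partitions go back to Crawford and Sobel~\cite{CS}. In our game the message also caps the sender's hidden bid, and most of the work lies in deterring unused deposits. For this we use bid distributions that make the opponent indifferent at the margin, a device familiar from all-pay auctions~\cite{BKV}. Bounding welfare through simple deviations is standard in work on the price of anarchy~\cite{ST}. Cryptographic protocols that limit what is leaked during bidding are developed in~\cite{Alpos,Chin}.

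\section{Model and Results}
Bidder 1 has valuation $v\sim F_1$ and bidder 2 has an independent valuation $w\sim F$. Throughout, \emph{both distributions are atomless on $[0,1]$ and $F_1$ is strictly increasing on $[0,1]$}. We put $F(t)=1$ for $1\le t\le\infty$.

Bidder 1 publicly deposits $d\in[0,\bar d]$, where $\bar d\ge1$, and secretly bids $\min\{v,d\}$, which is always optimal given $d$. Bidder 2 observes $d$, deposits $b$ and bids $\min\{w,b\}$. The higher bid wins and pays the lower one, and ties go to bidder 2. Each bidder pays $c>0$ per unit of his deposit. An optimal $b$ never exceeds $w$, so we also call $b$ the bid of bidder 2. For $F_1=F$ this is the game of~\cite{SM}.

As in that paper, an \emph{equilibrium} is a Perfect Bayesian Equilibrium in pure strategies. After every deposit, bidder 2 best responds to a belief $\mu$ on $[0,1]$. Every type $v$ of bidder 1 chooses an optimal deposit $D(v)$. After a deposit that is used, the belief is concentrated on the types using it, and it is the conditional prior if these have positive probability. Type $v$ \emph{enters} if $D(v)>0$, \emph{over-deposits} if $D(v)>v$, and is \emph{revealed} if no other type deposits $D(v)$. The equilibrium is \emph{essentially separating conditional on entry} if every entering type below $1/(1+c)$ is revealed. It is \emph{monotone} if $D$ is nondecreasing. Its \emph{welfare loss} is
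\[
\Lambda=E[\max\{v,w\}]-E[\text{valuation of the winner}]+cE[D(v)+b].
\]
We write
\[
G(t)=F((1+c)t),\qquad L_t(v)=vG(t)-ct .
\]
Thus $G(t)$ is the probability that bidder 2 stays out against a known bid $t$, and $L_t$ is the payoff from a deposit $t$ that is believed to be bid in full.

\subsection{Separating equilibria}
Suppose that a deposit $d>x$ reveals type $x$. A type $v$ who makes this deposit earns
\begin{equation}\label{eq:true}
vG(x)+(1-G(x))(v-x)^+-cd .
\end{equation}
Equation (2) of~\cite{SM} lacks the middle term. For the uniform distribution, the deposit function proposed there is $D(v)=u+\frac{1+c}{2c}(v^2-u^2)$ for $u=\frac c{1+c}\le v\le\frac1{1+c}$. By~\eqref{eq:true}, such a type $v$ gains
\[
(v-x)\Bigl(1-\tfrac12(1+c)(v+x)\Bigr)>0
\]
by imitating any $x\in(u,v)$. No other choice of deposits or beliefs repairs this.

Following~\cite{SM}, call $F$ \emph{unimodal} if it is convex on $[0,m]$ and concave on $[m,1]$ for some $m\in[0,1]$.

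\begin{proposition}\label{prop:sep}
\begin{enumerate}[(i)]
\item In any equilibrium, at most one type $v$ with $G(v)<1$ both over-deposits and is revealed.
\item Let $F_1=F$ be unimodal and continuously differentiable on $(0,1)$, with $E[v]\ge c$. If an equilibrium is essentially separating conditional on entry, then no type below $1/(1+c)$ enters. For the uniform distribution and $c\le1/2$, no equilibrium is essentially separating conditional on entry.
\end{enumerate}
\end{proposition}

\subsection{Pooling equilibria for general distributions}
Once pooling is allowed, no further assumption is needed.

\begin{proposition}\label{prop:main}
For every $c>0$ and $\bar d\ge1$ there is a monotone equilibrium such that
\begin{enumerate}[(i)]
\item no deposit exceeds $1$;
\item over-depositing occurs at finitely many deposit levels at most, each of them shared by a nondegenerate interval of types;
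\item the welfare loss satisfies $\Lambda\le c\,(1+E[w])$.
\end{enumerate}
\end{proposition}

In each pool with over-depositing, the lower types bid their valuations and the highest types bid the whole deposit. This removes the gain from~\eqref{eq:true}, since an imitator from above has no spare collateral with which to outbid them. We obtain the pools from a fixed point argument, which also places the last deposit at or below $1$.

The main difficulty is that no single belief is worst for a deviator. If bidder 2 expects a low bid, he bids little and is cheap to beat. If he expects a high bid, he stays out. We construct a belief that makes him follow the equilibrium allocation rule, shifted by an amount that the deviator's deposit cost pays for. Bidder 2's optimality conditions in the pools imply that this belief needs total mass at most one.

\subsection{Small deposit costs}
Let $M(z)=\int_0^z w\,dF(w)$. This is the expected payment of type $z$ in a second-price auction without deposits.

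\begin{proposition}\label{prop:small}
Fix $F_1$ and $F$, both strictly increasing on $[0,1]$, and let $c\to0$.
\begin{enumerate}[(i)]
\item Every sequence of monotone equilibria has a subsequence with the following property for some $z\in(0,1]$. For each $\varepsilon>0$, the deposit function is eventually constant on $[\varepsilon,z-\varepsilon]$ and on $[z+\varepsilon,1-\varepsilon]$, and
\[
\Lambda\to(1-F_1(z))\,M(z).
\]
\item Along every sequence of monotone equilibria, $\liminf\Lambda/c\ge1+E[w]$.
\item If $\bar d\ge1/c$, then for every $z\in(0,1]$ there are monotone equilibria whose loss tends to $(1-F_1(z))M(z)$.
\end{enumerate}
\end{proposition}

In the limit, then, the deposit in a monotone equilibrium tells bidder 2 only whether $v$ exceeds $z$. Types above $z$ burn $M(z)$ to say so.

\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{prop:small}, the infimum of the welfare loss over monotone equilibria is $(1+E[w]+o(1))c$. The equilibria of Proposition~\ref{prop:main} attain it to first order, and in them bidder 1 over-deposits with probability tending to one.
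\end{corollary}

\subsubsection*{Uniform distribution}
Here the least loss of a monotone equilibrium is $(3/2+o(1))c$. With uncapped deposits, the limiting losses of monotone equilibria are the numbers $z^2(1-z)/2$, which fill $[0,2/27]$. For comparison, the loss of the separating profile proposed in~\cite{SM} tends to $1/6$.

\section{Conclusion}
With two bidders and atomless distributions of full support, public deposits need not cost more than $2c$ in welfare. For small $c$, the most efficient monotone equilibria have almost all types make the same deposit, so that the bidders themselves supply the privacy that the contract lacks.

Three limits of the analysis should be kept in mind. We do not claim that our off-path beliefs satisfy refinements such as the intuitive criterion~\cite{ChoKreps}. Our optimality statement is to first order in $c$ and within the class of monotone equilibria. Finally, we do not treat more than two bidders.

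\appendix

\section{The second bidder's problem}
Fix a deposit $d$ and a belief $\mu$, and let $H$ be the law of $\min\{v,d\}$ under $\mu$. Bidder 2 chooses $b\in[0,1]$ to maximize
\[
\pi(b,w)=\int_{[0,b]}(w-x)^+\,dH(x)-cb .
\]
We consider this problem for all $w\ge0$, including $w>1$. For a selection $b(w)$ of best responses, define the \emph{marginal type}
\[
\varphi(t)=\inf\{w\ge0:b(w)\ge t\}\in[0,\infty],\qquad\text{and put}\quad\omega=\min\{2,\varphi(d)\}.
\]

\begin{lemma}\label{lem:br}
\begin{enumerate}[(a)]
\item Best responses exist, are at most $w$, and lie in $\{0\}\cup\operatorname{supp}H$. Every selection is nondecreasing. Hence the best response is unique for all but countably many $w$, and $\varphi$ does not depend on the selection. Moreover $\varphi$ is nondecreasing, $\varphi(t)\ge t$, and $\Pr[b(w)<t]=F(\varphi(t))$.
\item If $H$ is supported in $[a,d]$ with $a>0$, then $\varphi(t)\ge(1+c)a$ for $t>0$, and
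\begin{equation}\label{eq:mass}
\int_0^d\frac{dt}{\varphi(t)-\max\{t,a\}}\le\frac1c .
\end{equation}
\item If $d_n\to d$ and $\mu_n\to\mu$ weakly, then $F(\varphi_n(t))\to F(\varphi(t))$ for almost every $t$, and $\liminf\omega_n\ge\omega$. If also $\mu((d,1])>0$, then $\omega_n\to\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integrand $(w-x)^+\mathbf 1\{x\le b\}$ is upper semicontinuous, so $\pi$ is jointly upper semicontinuous in $(b,w,H)$ and maximizers exist. A positive $b$ that exceeds $w$ or lies outside the support can be lowered without changing the integral. If $b$ is optimal for $w$ and $b'<b$, then $\int_{(b',b]}(w-x)^+dH\ge c(b-b')>0$. This integral increases strictly with $w$, so $b'$ is not optimal for any higher type. The remaining claims follow.

(b) A positive optimal bid is at least $a$ and earns at most $(w-a)^+-ca$, which gives the first claim. For the second, fix $\delta>0$ and put $w_i=i\delta$ and $b_i=b(w_i)$. Suppose $b_{i-1}<b_i$. Optimality of $b_i$ gives
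\[
\int_{(t,b_i]}(w_i-x)\,dH(x)\ge c(b_i-t)\qquad(b_{i-1}\le t\le b_i).
\]
So on $(b_{i-1},b_i]$ the measure $(w_i-x)\,dH$ dominates $c\,dx$ on upper tails, and hence on nonnegative nondecreasing functions. Apply this to $1/(w_i+\delta-\max\{x,a\})$. Since $\varphi(t)\ge w_{i-1}$ for $t>b_{i-1}$, we get
\[
H((b_{i-1},b_i])\ge c\int_{b_{i-1}}^{b_i}\frac{dt}{\varphi(t)+2\delta-\max\{t,a\}} .
\]
Sum over $i$, note that $\varphi=\infty$ above $\sup_ib_i$, and let $\delta\to0$.

(c) We have $H_n\to H$ weakly. If $w_n\to w$, bidding $\min\{b+\varepsilon,1\}$ against $H_n$ earns at least $\pi(b,w)-c\varepsilon$ in the limit. Together with upper semicontinuity, this shows that limits of best responses are best responses. Thus $b_n(w)\to b(w)$ for all but countably many $w$, which gives the first claim. The second follows because $\varphi(d)$ is the infimum of the types for which $d$ is a best response.

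Now let $\mu((d,1])>0$ and $w>\varphi(d)$. Then $w>d$ and $d$ is the unique best response of $w$, so $b_n(w)\to d$. If $b_n(w)<d_n$, raising the bid to $d_n$ gains at least $(w-d_n)\mu_n([d_n,1])-c(d_n-b_n(w))$, which is positive for large $n$. So eventually $\varphi_n(d_n)\le w$.
\end{proof}

By (a), the payoff of type $v$ from the deposit $d$ is
\begin{equation}\label{eq:payoff}
E\bigl[(v-b(w))^+\mathbf 1\{b(w)<d\}\bigr]-cd=\int_0^vF\bigl(\varphi(\min\{t,d\})\bigr)\,dt-cd .
\end{equation}
In any equilibrium, bidder 1's payoff $U(v)$ is therefore convex with slopes in $[0,1]$. It satisfies $U\ge0=U(0)$, and his winning probability $q(v)$ is a subgradient of $U$ at $v$.

The next lemma is a partial converse to~\eqref{eq:mass}. For a nondecreasing $\chi:(0,\infty)\to(0,\infty]$ with $\chi(t)>t$ on $(0,d)$, put
\[
J(\chi,d)=c\int_0^d\frac{dt}{\chi(t)-t}.
\]

\begin{lemma}\label{lem:belief}
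If $0<d\le1$ and $J(\chi,d)\le1$, there is a belief under which the deposit $d$ gives each type $v$ at most $\int_0^vF(\chi(t))\,dt-cd$.
\end{lemma}

\begin{proof}
Take the density $c/(\chi(t)-t)$ on $(0,d)$ and put the remaining mass at $0$. Then $\pi(\cdot,w)$ is absolutely continuous on $[0,d]$, with derivative $c(w-b)^+/(\chi(b)-b)-c$. If $t\le d$ and $w>\chi(t)$, this is positive on $(0,t)$, so $b(w)\ge t$. Hence $\varphi\le\chi$ on $(0,d]$, and~\eqref{eq:payoff} gives the claim.
\end{proof}

We also need to know that, in a pool, the gap $\varphi(t)-t$ is not too small on average.

\begin{lemma}\label{lem:pool}
Let $c<1$ and $\gamma=1-(1+\sqrt c)^{-2}$. Let $H$ be supported in $[a,d]$ with $a>0$, and put $s(t)=\varphi(t)-t$. For all $x\in(a,d]$ and $T>0$,
\[
\int_a^x\frac{s(t)}{s(t)+cT}\,dt\ \ge\ \gamma\,(x-a)\,\frac{x}{x+T},
\]
where the integrand is $1$ if $s(t)=\infty$.
\end{lemma}

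\begin{proof}
The integrand is at least $\frac x{x+T}\min\{1,s/(cx)\}$. So it suffices to prove that $\int_a^x\min\{1,s/(cx)\}\,dt\ge\gamma(x-a)$. This is clear if $s\ge cx$ on $[a,x)$. Otherwise put
\[
\tau=\inf\{t\in[a,x):s(t)<cx\},\qquad g=\tau-a,\qquad h=x-\tau .
\]
By monotonicity, $\varphi(t)\le\tau+cx$ for $t\le\tau$. So $[0,\tau]$ contributes at least $\tau/(g+cx)$ to~\eqref{eq:mass}, and
\[
\int_\tau^x\frac{cx}{s}\,dt\le x-\frac{cx(x-h)}{g+cx}=\frac{xg+cxh}{g+cx}\le\frac gc+h .
\]
Let $\eta=\sqrt c/(1+\sqrt c)\le\frac12$. For every $\xi>0$ we have $\min\{1,\xi\}\ge2\eta-\eta^2/\xi$. Therefore
\[
\int_a^x\min\{1,s/(cx)\}\,dt\ge g+2\eta h-\eta^2\Bigl(\frac gc+h\Bigr)=\gamma(g+h),
\]
because $1-\eta^2/c=2\eta-\eta^2=\gamma$.
\end{proof}

\section{Proofs}
We use the following observation twice. If $t>t'$ and $L_t(v)\ge L_{t'}(v)$, then $G(t)>G(t')$, so $L_t>L_{t'}$ above $v$. Optimal choices among the lines $L_t$ are therefore nondecreasing in $v$.

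\begin{proof}[Proof of Proposition~\ref{prop:sep}]
(i) Let $v$ be revealed and over-deposit. By~\eqref{eq:true}, every $v'>v$ can earn $U(v)+v'-v$. So $U$ has slope $1$ above $v$, and $q(v')=1$. But a revealed type $v'$ wins with probability $G(\min\{v',D(v')\})\le G(v')$. Hence no type $v'>v$ with $G(v')<1$ is revealed.

(ii) Put $\bar v=1/(1+c)$, and suppose the infimum $y$ of the entering types is below $\bar v$. An entering type has $q>0$, so all higher types have positive payoff and enter. Thus all types in $(y,\bar v)$ are revealed, and $U(y)=0$. By the proof of (i), none of them over-deposits. So for $v\in(y,\bar v)$ the deposit $D(v)$ yields the payoff function $L_{D(v)}$, and $D$ is strictly increasing on this interval. For $v<v'$ in it, incentive compatibility gives
\[
\frac c{v'}\le\frac{G(D(v'))-G(D(v))}{D(v')-D(v)}\le\frac cv .
\]
Hence $G'(D(v))=c/v$ at every continuity point $v$ of $D$ in $(y,\bar v)$. These values decrease strictly in $v$, so unimodality forces $G'$ to be nonincreasing on $[D(v),\bar v)$ for each such $v$.

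Let $d_0=\lim_{v\downarrow y}D(v)\le y$. For $x\in(d_0,\bar v)$ there are continuity points $v$ arbitrarily close to $\max\{x,y\}$ with $D(v)<x$. So $G'(x)\le c/x$. Also $0=U(y)=yG(d_0)-cd_0$, which gives $G(d_0)\le c$. (If $y=0$, then $d_0=0$.) Consequently
\[
\frac{E[v]}{1+c}=\int_0^{\bar v}x\,dG(x)<d_0G(d_0)+c(\bar v-d_0)\le\frac c{1+c}.
\]
If $d_0>0$, the first inequality is strict because $\int_0^{d_0}x\,dG<d_0G(d_0)$. If $d_0=0$, it is strict because $G'$ is integrable and $c/x$ is not. This contradicts $E[v]\ge c$.

For the uniform distribution and $c\le1/2$, take $v\in(c,\bar v)$. By~\eqref{eq:payoff} and $\varphi(t)\ge t$, a small deposit $d>0$ earns at least $(v-c)d-d^2/2>0$ under every belief. So $v$ enters in every equilibrium.
\end{proof}

\subsubsection*{Construction of the pools}
In Lemmas~\ref{lem:ladder} and~\ref{lem:eq} we assume $c<1$ and put
\[
\kappa=1+\tfrac{49}{50}c,\qquad\rho=\frac{1+c}{\kappa}>1 .
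\]
Consider \emph{blocks} $j=1,\dots,N$. Block $j$ has a lowest bid $\ell_j$, a lower cutoff type $a_j$, a deposit $d_j\le1/c$ and a number $W_j\in[0,2]$. Put $a_{N+1}=1$. Let $\mu_j$ be $F_1$ conditioned on the interval between $a_j$ and $a_{j+1}$, or the point mass at $a_j$ if the two coincide. Let $\varphi_j$ and $\omega_j$ belong to $(d_j,\mu_j)$. Define
\[
u_0(v)=\max_{0\le t\le\ell_1}L_t(v),\qquad
u_j(v)=\int_0^{\min\{v,d_j\}}F(\varphi_j(t))\,dt+F(W_j)(v-d_j)^+-cd_j,
\]
and $U=\max_{0\le j\le N}u_j$. We call these data a \emph{ladder} if
\[
0<\ell_1\le\dots\le\ell_{N+1}=1,\qquad G(\ell_1)\le c,\qquad a_1\le\dots\le a_{N+1},
\]
and for all $j$:
\begin{enumerate}
\item[(L1)] $\min\{a_j,d_j\}=\ell_j$ and $\ell_{j+1}=\min\{1,\max\{d_j,W_j/\kappa\}\}$;
\item[(L2)] $W_j\ge\omega_j$, with equality if $a_{j+1}>d_j$;
\item[(L3)] $U=u_0$ on $[0,a_1]$ and $U=u_j$ on $(a_j,a_{j+1}]$.
\end{enumerate}
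The bids in block $j$ lie in $[\ell_j,d_j]$. This fact, Lemma~\ref{lem:br}(b), the formula for $\ell_{j+1}$ and $W_j\ge\omega_j$ give
\begin{equation}\label{eq:order}
\begin{gathered}
\varphi_j(t)\ge(1+c)\ell_j\ \ (t>0),\qquad W_j\ge(1+c)\ell_j,\qquad\ell_{j+1}\ge\min\{1,\rho\ell_j\},\\
\varphi_j(d_j)\le W_j\le\kappa\ell_{j+1}\quad\text{if }\ell_{j+1}<1 .
\end{gathered}
\end{equation}
In particular the slopes of $u_j$ lie in $[G(\ell_j),G(\ell_{j+1})]$. Those of $u_0$ are at most $G(\ell_1)$.

\begin{lemma}\label{lem:ladder}
For every $z\in(0,1]$ there are a ladder and an index $n\le N$ with $\ell_{n+1}=z$ and $d_1,\dots,d_n\le z$. If $z=1$, one can take $n=N$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,1)$ with $G(\lambda)\le c$, then $n$ with $\rho^n\lambda\ge1$, and then the least $N\ge n$ with $\rho^{N-n}z\ge1$. Consider the box
\[
\ell_1\in[0,\lambda],\qquad \ell_{j+1},a_j\in[0,1],\quad d_j\in[0,1/c],\quad W_j\in[0,2]\qquad(1\le j\le N).
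\]
Since $F_1$ is continuous and strictly increasing, $\mu_j$ is continuous on the box. By Lemma~\ref{lem:br}(c),
\[
\Delta_j(v)=u_j(v)-\max_{0\le i<j}u_i(v)
\]
is jointly continuous in $v$ and the point of the box. Define a correspondence by
\begin{align*}
\ell_1'&=\text{the point of $[0,\lambda]$ nearest to }\ell_1+z-\max\{\ell_{n+1},d_1,\dots,d_n\},\\
\ell_{j+1}'&=\min\{1,\max\{d_j,W_j/\kappa\}\},\\
d_j'&=\max\{\ell_j,\ d_j+\Delta_j(\ell_j)/c\},\\
a_j'&=\max\bigl\{\ell_j,\ \min\{a_{j+1},\ a_j-\Delta_j(a_j)-(d_j-\ell_j)\}\bigr\},\\
W_j'&\in\begin{cases}\{\omega_j\}&\text{if }\mu_j((d_j,1])>0,\\ [\omega_j,2]&\text{otherwise.}\end{cases}
\end{align*}
It maps the box to itself, because $cd_j+\Delta_j(\ell_j)\le\ell_j\le1$. Its graph is closed by Lemma~\ref{lem:br}(c), since $\mu_j((d_j,1])>0$ is an open condition. Kakutani's theorem~\cite{Kak} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Take a fixed point.

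There we have $d_j\ge\ell_j$, $\ell_{j+1}\ge\ell_j$ and $\ell_j\le a_j\le a_{j+1}$. So (L2) and~\eqref{eq:order} hold, and the ordering of slopes makes each $\Delta_j$ nondecreasing. The equation for $d_j$ gives
\begin{equation}\label{eq:comp}
\Delta_j(\ell_j)\le0,\quad\text{with equality if }d_j>\ell_j .
\end{equation}

\emph{The end points.} Suppose $\ell_j=0$. Then $\Delta_j(0)=-cd_j$, so $d_j=0$ by~\eqref{eq:comp}. If $\ell_{j+1}$ were positive, then $a_{j+1}>d_j$, so $W_j=\omega_j=0$ and $\ell_{j+1}=0$ after all. Thus $\ell_1=0$ would make all $\ell_j$ and $d_j$ vanish, which contradicts the equation for $\ell_1$. Hence $\ell_1>0$, and that equation gives $\max\{\ell_{n+1},d_1,\dots,d_n\}\le z$. Strict inequality would force $\ell_1=\lambda$, and then $\ell_{n+1}=1$ by~\eqref{eq:order}, a contradiction. So the maximum is $z$. For $j\le n$ we have $d_j\le1$, hence $d_j\le\ell_{j+1}\le\ell_{n+1}$. Therefore $\ell_{n+1}=z$, and $\ell_{N+1}=1$ by~\eqref{eq:order}.

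\emph{The cutoffs.} If $d_j>\ell_j$, then $\Delta_j(a_j)\ge\Delta_j(\ell_j)=0$, and the equation for $a_j$ forces $a_j=\ell_j$. This proves (L1), and $\Delta_j(a_j)=0$ in this case. If $d_j=\ell_j$, the same equation and~\eqref{eq:comp} give $\Delta_j(a_j)\le0$, with equality if $a_j<a_{j+1}$. So for $v\in(a_j,a_{j+1}]$ we have $\Delta_j(v)\ge0$ and $\Delta_i(v)\le0$ for all $i>j$. For $v\le a_1$ we have $\Delta_i(v)\le0$ for all $i$. This proves (L3).
\end{proof}

\begin{lemma}\label{lem:eq}
Take a ladder with all $d_j\le\bar d$. Let each type $v\le a_1$ deposit the least maximizer $t$ in the definition of $u_0(v)$, and let the types in $(a_j,a_{j+1}]$ deposit $d_j$. This is the deposit function of a monotone equilibrium in which bidder 1's payoff is $U$.
\end{lemma}

\begin{proof}
Blocks with $\ell_j=1$ contain no types, and we ignore them. For the others, $\ell_j<\ell_{j+1}$. Call such a block \emph{plain} if $d_j=\ell_j$, and \emph{padded} if $d_j>\ell_j$. In a plain block all types bid the deposit, so $W_j=(1+c)\ell_j$ and $u_j=L_{\ell_j}$. A padded block has $a_j=\ell_j$ and contains the types $(\ell_j,\ell_{j+1}]$.

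\medskip\noindent\emph{Step 1: deposits that are used.}
The deposit function is nondecreasing by (L1) and the observation at the start of this appendix. A type $v\le a_1$ who deposits $t$ has $0\le L_t(v)\le c(v-t)$. So he bids $t$, and this deposit yields the payoff function $L_t\le U$. By~\eqref{eq:payoff} and (L2), the deposit $d_j$ with belief $\mu_j$ yields at most $u_j$, with equality on $[0,a_{j+1}]$. By (L3), each type therefore earns $U(v)$ and cannot gain from another used deposit, provided we account for groups that share a deposit.

Types below $a_1$ can share a deposit only with a plain first block. Then all its users bid that deposit, and nothing changes. Two blocks can have the same deposit $d$ only if a padded block $j$ is followed by a plain one and $d=d_j=\ell_{j+1}<1$. In that case
\[
L_d(\ell_j)\le U(\ell_j)=\int_0^{\ell_j}F(\varphi_j(t))\,dt-cd,
\]
while $F(\varphi_j)$ is nondecreasing and at most $G(d)$ on $(0,d]$. Hence
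\begin{equation}\label{eq:tie}
F(\varphi_j)=G(d)\quad\text{on }(0,d].
\end{equation}
So bidder 2's bid has the same law under both beliefs. His two bid functions are monotone, and thus agree $F$-almost everywhere. The common bid is also optimal against any mixture of the two beliefs, so Bayes' rule gives the same payoff function.

It remains to \emph{deter} every $d\in(0,1]$, that is, to find a belief under which its payoff function is at most $U$. A belief that deters the deposit $1$ also deters all larger deposits, which induce the same bids and cost more.

\medskip\noindent\emph{Step 2: safe deposits.}
Call $x\in(0,1]$ \emph{safe} if $vF(\kappa x)-cx\le U(v)$ for all $v\in[0,1]$. Every $x\le\ell_1$ is safe, since $L_x\le u_0$. If block $j$ is plain, every $x\in[\ell_j,\ell_{j+1}]$ is safe, since $\kappa x\le(1+c)\ell_j$ and $L_{\ell_j}\le U$. Put
\[
r=\frac\kappa{\kappa-1},\qquad\text{so that}\quad cr=c+\tfrac{50}{49}.
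\]
The constant function $\chi=\kappa x$ has $J(\chi,x)=c\ln r\le cr/e<1$. By Lemma~\ref{lem:belief}, safe deposits can be deterred.

Every other deposit in $(0,1]$ lies in an interval $(y,y']$ that is the union of the intervals $(\ell_j,\ell_{j+1}]$ over a maximal run of consecutive padded blocks. Fix such a run. The point $y>0$ is safe, and so is $y'$ if $y'<1$.

\medskip\noindent\emph{Step 3: a shifted response makes the deviation unprofitable.}
Define
\[
\Phi(t)=\begin{cases}
\kappa y,&0<t\le y,\\
\varphi_j(\min\{t,d_j\}),&t\in(\ell_j,\ell_{j+1}]\subset(y,y'],\\
\kappa y',&t>y',\ y'<1,\\
\infty,&t>y'=1 .
\end{cases}
\]
By~\eqref{eq:order}, $\Phi$ is nondecreasing. Also $\Phi(t)\ge t$ for $t\le y'$. Indeed, for a block of the run, (L1) and (L2) give
\begin{equation}\label{eq:stretch}
\Phi(t)\ge W_j\ge\kappa\ell_{j+1}\ge\kappa t\qquad\text{for }t\in(d_j,\ell_{j+1}].
\end{equation}
For $v\ge0$ put $\tilde U(v)=\int_0^v\max\{c,F(\Phi(t))\}\,dt-cy$. We claim that $\tilde U\le U$ on $[0,1]$. On $[0,y]$ this holds because $U\ge0$ and $y$ is safe. Above $y$ we compare slopes.
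\begin{itemize}
\item The first block $j$ of the run has $u_j(0)<-cy$ and $u_j(y)=U(y)\ge0$. By convexity, $U'\ge c$ above $y$.
\item On $(y,y')$ we have $U'=F(\Phi)$ almost everywhere.
\item If $y'<1$, the left derivative of $U$ at $y'$ is at least $F(\kappa y')$. This follows from~\eqref{eq:stretch} if the last deposit of the run is below $y'$, and from~\eqref{eq:tie} if it equals $y'$. So $U'\ge F(\Phi)$ above $y'$.
\end{itemize}
This proves the claim.

For $d\in(y,y']$ put
\[
T=\frac{d-y}{1-c},\qquad\psi=cT,\qquad\chi_d(t)=\Phi(t+\psi),
\]
so that $d+\psi=y+T$. The slopes of $\tilde U$ lie in $[c,1]$. Hence for all $v\in[0,1]$,
\begin{equation}\label{eq:shift}
\begin{split}
\int_0^vF(\chi_d(t))\,dt-cd&\le\tilde U(v+\psi)-\tilde U(\psi)-cd\\
&\le\tilde U(v)+(1-c)\psi-c(d-y)=\tilde U(v)\le U(v).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: the shifted response comes from a belief.}
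Suppose $y+T\le y'$ or $y'=1$. We show that $J(\chi_d,d)\le1$, so that $d$ can be deterred by Lemma~\ref{lem:belief} and~\eqref{eq:shift}. Put $s(t)=\Phi(t)-t$, which is nonnegative on $(0,y+T]$. Then
\[
J(\chi_d,d)=c\int_\psi^{y+T}\frac{dt}{s(t)+\psi}.
\]
If $\psi\ge y$, this is at most $cT/\psi=1$. If $\psi<y$, splitting the integral at $y$ gives
\begin{equation}\label{eq:J}
J(\chi_d,d)=c\ln\frac{\kappa y}{(\kappa-1)y+cT}+1-\frac1T\int_y^{y+T}\frac{s}{s+cT}\,dt .
\end{equation}
Let $p=y/(y+T)$. Since $c\ge\kappa-1$, the first term is at most $c\ln(rp)$.

Cut $(y,y+T]$ at the points $\ell_j$, $d_j$ and $1$. On a piece that starts at $\ell_j$, Lemma~\ref{lem:pool} applies. On a piece inside $(d_j,\ell_{j+1}]$, the last integrand in~\eqref{eq:J} is at least $\frac{49}{50}\,t/(t+T)$ by~\eqref{eq:stretch}, and $\gamma\le\frac34$. Above $1$ the integrand equals $1$. Adding up and using concavity of $t/(t+T)$,
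\[
\frac1T\int_y^{y+T}\frac{s}{s+cT}\,dt\ge\frac\gamma T\int_y^{y+T}\frac t{t+T}\,dt\ge\frac\gamma2\Bigl(p+\frac1{2-p}\Bigr).
\]
So it suffices to check that
\begin{equation}\label{eq:num}
c\ln(rp)\le\frac\gamma2\Bigl(p+\frac1{2-p}\Bigr)\qquad(0<p<1).
\end{equation}

Let $c\ge\frac19$. The right side is at least $\gamma p$. By $\ln\xi\le\xi/e$, the left side is at most $(c+\frac{50}{49})p/e$. As $\gamma$ is concave in $c$, we need only compare $\gamma$ with $(c+\frac{50}{49})/e$ at $c=\frac19$ and $c=1$. There $\gamma$ equals $0.4375$ and $0.75$, and the other quantity is below $0.417$ and $0.744$ respectively.

Let $c<\frac19$. Then $\gamma=\sqrt c\,(2+\sqrt c)/(1+\sqrt c)^2\ge\frac{21}{16}\sqrt c$, so the right side is at least $\frac\gamma2(p+\frac12)\ge\gamma\sqrt{p/2}\ge0.9\sqrt{cp}$. By $\ln\xi\le2\sqrt\xi/e$, the left side is at most $\frac2e\sqrt{cr}\sqrt{cp}\le0.8\sqrt{cp}$. This proves~\eqref{eq:num}.

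\medskip\noindent\emph{Step 5: the top of a run.}
Let $y'<1$ and $d^*=y+(1-c)(y'-y)$. Step 4 covers $d\le d^*$, and $y'$ is safe. The remaining deposits are $d=\theta d^*+(1-\theta)y'$ with $0<\theta<1$. Put $\chi(t)=\chi_{d^*}(t/\theta)$. Note that $\chi_{d^*}\le\kappa y'$, with equality above $d^*$. So $\chi(t)>t$ on $(0,d)$, and
\[
\int_0^vF(\chi)\,dt-cd\le\theta\Bigl(\int_0^vF(\chi_{d^*})\,dt-cd^*\Bigr)+(1-\theta)\bigl(vF(\kappa y')-cy'\bigr)\le U(v).
\]
Let $\beta(w)$ be the length of $\{t\in(0,d):\chi(t)<w\}$. By Tonelli's theorem,
\[
J(\chi,d)=c\int_0^d\int_{\chi(t)}^\infty\frac{dw\,dt}{(w-t)^2}=c\int_0^\infty\Bigl(\frac1{w-\beta(w)}-\frac1w\Bigr)dw,
\]
which is convex in $\beta$. Define $\beta_1$ and $\beta_2$ in the same way for the pairs $(\chi_{d^*},d^*)$ and $(\kappa y',y')$. For $w\le\kappa y'$ we have $\beta=\theta\beta_1$ and $\beta_2=0$. For $w>\kappa y'$ we have $(\beta,\beta_1,\beta_2)=(d,d^*,y')$. Thus $\beta=\theta\beta_1+(1-\theta)\beta_2$, and $J(\chi,d)\le1$ by Steps 2 and 4. By Lemma~\ref{lem:belief}, $d$ can be deterred.
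\end{proof}

\subsubsection*{Welfare}
In a monotone equilibrium each used deposit comes from a single type or from an interval of positive probability. So beliefs on the path are the true conditional distributions. Bidder 2 could always deposit and bid $w$, and bidder 1 never bids more than $v$. Comparing this strategy with his equilibrium strategy gives
\begin{equation}\label{eq:two}
E\bigl[(w-v)^+\mathbf 1\{\text{1 wins}\}\bigr]+cE[b]\le cE[w].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For $c<1$, apply Lemmas~\ref{lem:ladder} and~\ref{lem:eq} with $z=1$. Then (i) holds. So does (ii), since over-depositing occurs only in padded blocks.

For $c\ge1$, let $v$ deposit the least maximizer of $L_t(v)$ over $t\in[0,1]$. As $L_t(v)\ge0$, it is at most $v$. After unused deposits let bidder 2 believe that $v=1$. Then each $d\le1$ yields $L_d$, and each $d>1$ yields a negative payoff. This is a monotone equilibrium without over-depositing.

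We prove (iii). In both cases, every type $v>0$ satisfies
\[
q(v)\ge F(v)\qquad\text{or}\qquad U(v)\ge vF(v)-cv .
\]
Indeed, if $c<1$ and $v$ lies in a run $(y,y']$, then $q(v)=F(\Phi(v))\ge F(v)$, and all other $v$ are safe. If $c\ge1$, then $U(v)\ge L_v(v)$.

Type $v$ loses to an upper interval of values $w$. His contribution to the part of $\Lambda$ not counted in~\eqref{eq:two} is therefore
\[
E_w\bigl[(v-w)^+\mathbf 1\{\text{2 wins}\}\bigr]+cD(v)\le v\,(F(v)-q(v))^++cD(v).
\]
If $q(v)\ge F(v)$, the right side is $cD(v)\le c$. Otherwise $vq(v)-cD(v)\ge U(v)\ge vF(v)-cv$, so it is at most $cv\le c$. Integrating over $v$ and adding~\eqref{eq:two} gives $\Lambda\le c+cE[w]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take any sequence of monotone equilibria with $c\to0$, and put $V(v)=\int_0^vF(t)\,dt$. We first show that the allocation becomes efficient.

For $v\in(0,1)$ we have $\limsup q(v)\le F(v)$. Otherwise $q(v)\ge F(v+3\varepsilon)$ along a subsequence, for some small $\varepsilon>0$. Since $q$ is nondecreasing, all types in $[v,v+\varepsilon]$ would then beat all $w\in(v+2\varepsilon,v+3\varepsilon)$, contradicting~\eqref{eq:two}. On the other hand, by~\eqref{eq:payoff} the deposit $v$ guarantees $U(v)\ge V(v)-cv$. As $U(v)=\int_0^vq$, it follows that $U\to V$, uniformly because these functions are $1$-Lipschitz. By convexity, subgradients of $U$ converge to $F$ uniformly on compact subsets of $(0,1)$. In particular $q\to F$. So misallocation vanishes, and
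\begin{equation}\label{eq:burn}
\Lambda-E[cD(v)]\to0 .
\end{equation}

(i) Fix $v\in(0,1)$. Eventually $d=D(v)>0$. Let $a\le v\le a'$ be the end points of the interval of types who deposit $d$. The payoff function of $d$ lies below $U$ and equals $U$ on $[a,a']$. Positive bids of bidder 2 are at least $\min\{a,d\}$, so this function has the form $\sigma x-cd$ for $x\in[0,a]$. Since $U(0)=0$, we have $a>0$, and
\begin{equation}\label{eq:tangent}
cd=\sigma a-U(a),\qquad\text{where $\sigma$ is a subgradient of $U$ at $a$.}
\end{equation}
Pass to a subsequence along which $a$ converges to some $\alpha(v)$ for every rational $v\in(0,1)$. The function $\alpha$ is nondecreasing. Since $xF(x)-V(x)=M(x)$, equation~\eqref{eq:tangent} gives $cD(v)\to M(\alpha(v))$.

If $\alpha(v)>0$, then $d\to\infty$. Bidder 2 never bids above $a'$, so for $d>1$ the payoff function of $d$ has slope $1$ above $a'$, and hence so does $U$. As $q\to F<1$ on $(0,1)$, this forces $a'\to1$.

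Let $z$ be the supremum of $0$ and the rationals $v$ with $\alpha(v)=0$. For rational $v<z$, the pool of $v$ eventually contains $[\varepsilon,v]$. For rational $v>z$, it eventually contains $[v,1-\varepsilon]$. This proves the claim on constancy. If $z<1$, all rationals above $z$ thus share one value $\alpha^*\in(0,z]$; in particular $z>0$. We have $\alpha^*=z$, since a rational in $(\alpha^*,z)$ would eventually belong to the same pool and have $\alpha=\alpha^*>0$. Hence $cD(v)$ tends to $0$ for $v<z$ and to $M(z)$ for $z<v<1$. Finally $cD\le1$ because $U\ge0$, so bounded convergence and~\eqref{eq:burn} give the limit of $\Lambda$.

(ii) It suffices to consider subsequences as in (i). If $z<1$, then $\Lambda/c\to\infty$. If $z=1$, one deposit $d$ is eventually made by all types in $[\varepsilon,1-\varepsilon]$, for every $\varepsilon>0$. The function $q$ is constant on the types of this pool that exceed $d$, and $q\to F$, which is strictly increasing. Hence $\liminf d\ge1$. For $t\in(0,1)$ we then eventually have $\Pr[b<t\mid d]=q(t)\to F(t)$, so $E[b\mid d]\to E[w]$. The probability of the pool tends to one. Therefore
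\[
\liminf\Lambda/c\ge\liminf E[D(v)+b]\ge1+E[w].
\]

(iii) For $z=1$ use Proposition~\ref{prop:main}. For $z<1$ take the equilibria of Lemmas~\ref{lem:ladder} and~\ref{lem:eq} with $\ell_{n+1}=z$. If block $n+1$ were plain, then $U(z)\ge L_z(z)$. This fails for small $c$, since $U(z)\to V(z)<zF(z)=\lim L_z(z)$. So the block is padded, and its pool has lower end point $z$. By~\eqref{eq:tangent}, $cd_{n+1}\to M(z)>0$. Thus eventually $d_{n+1}>1$ and $a_{n+2}=\ell_{n+2}=1$. All types above $z$ then deposit $d_{n+1}$, and all others deposit at most $z$. Now apply~\eqref{eq:burn}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The statements on the loss follow from Propositions~\ref{prop:main}(iii) and~\ref{prop:small}(ii). In the equilibria of Proposition~\ref{prop:main} the loss tends to zero, so every subsequence as in Proposition~\ref{prop:small}(i) has $z=1$. By the proof of Proposition~\ref{prop:small}(ii), all types in $[\varepsilon,1-\varepsilon]$ then eventually make a common deposit above $1-\varepsilon$, and so they over-deposit.
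\end{proof}

\end{document}
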